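\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Local optima control the gap in bilinear random processes comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

The comparison principles of Slepian and Gordon bound the optimum of a bilinear Gaussian process by the optimum of a linear one. We show that the loss in this bound is controlled by the number of local optima, with no convexity assumption. If $\calX,\calY$ are arbitrary compact sets of unit vectors and $G$ is a standard normal matrix, then $\mE\max y^TGx$ lies within $\pi\sqrt{\log N}$ of the sum of the two Gaussian widths, where $N$ is the expected number of local maxima. The order $\sqrt{\log N}$ cannot be improved. This is a case of a theorem for pairs of smooth, finite rank Gaussian processes with nondegenerate gradients whose covariances are ordered and agree to third order on the diagonal. It implies that a mixed spin glass with polynomial covariance, restricted to any compact subset of a product of spheres, has the replica symmetric ground state energy whenever its mean number of local maxima is subexponential. We also obtain a lifted version, and a minmax version in which the inner maximum runs over a full sphere. The latter counts local minima for tall matrices and stationary points otherwise.

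\vspace*{0.25in}\noindent{\bf Index Terms: Random processes; comparison principles; landscape complexity; lifting}.

\section{Introduction}

This paper is about the tightness of Gaussian comparisons. Slepian's max principle \cite{Slep} and Gordon's minmax principle \cite{Gor} replace the bilinear process $y^TGx+\|x\|\|y\|u$ by the process $\|x\|g^Ty+\|y\|h^Tx$. Here $G\in\mR^{m\times n}$, $g\in\mR^m$, $h\in\mR^n$ and $u\in\mR$ have independent standard normal entries. Stojnic \cite{Sto16} interpolated between the two processes, computed the derivative along the interpolation, and recovered both principles together with their lifted, exponential moment forms. These inequalities hold on arbitrary sets, but only in one direction.

The reverse direction is known under convexity \cite{Sto13,TOH}. For nonconvex generalized linear models it has been proved under a replicon condition \cite{VDGK}. Bosch \cite{Bosch} expresses the gap through nested Gibbs measures and derives an equality criterion, which involves the near-optimizers of all the interpolating problems. For several models with product structure the optimum is now known even when the comparison is not tight (see, e.g., \cite{CIM}).

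A separate line of work counts local optima. Fyodorov \cite{Fyo} and Fyodorov and Williams \cite{FW} found, for a particle in a random potential, that the mean number of stationary points stops being exponentially large where replica symmetry sets in. Such topological trivialization has since been established for spherical spin glasses \cite{BCNS,HS}, for the elastic manifold \cite{BBM}, and for nonconvex risk minimization \cite{MS}. These works evaluate the Kac--Rice integral by random matrix methods that depend on the model. Since the Slepian--Gordon bound is the replica symmetric prediction at zero temperature, they suggest a general law: if there are few local optima on average, the comparison should be tight.

We prove a quantitative form of this law, without evaluating any count. Write $w(\calX)=\mE\max_{x\in\calX}h^Tx$. For compact sets $\calX\subset S^{n-1}$ and $\calY\subset S^{m-1}$, our result reads
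\begin{equation}\label{eq:main}
w(\calX)+w(\calY)-\pi\sqrt{\log N}\ \le\ \mE\max_{x\in\calX,\,y\in\calY}y^TGx\ \le\ w(\calX)+w(\calY),
\end{equation}
where $N$ is the expected number of local maxima of $y^TGx$ on $\calX\times\calY$. The sets need no regularity, and the hypothesis concerns only the original problem. Read in the other direction, (\ref{eq:main}) says that a gap of order $\sqrt n$ forces exponentially many local maxima on average.

The starting point is the derivative formula of \cite{Sto16}. It is governed by the product
\[
(\|x\|\|x'\|-x^Tx')(\|y\|\|y'\|-y^Ty'),
\]
whose sign is used there. We use the fact that it vanishes to fourth order on the diagonal. Because of this, the velocity of the interpolation at a point is independent of the gradient and Hessian at that point, and a union bound over local maxima applies to it. We then show that the mean number of local maxima can only grow along the interpolation.

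Some ingredients have clear precedents. Integrating an independent velocity is the idea of Maurey and Pisier \cite{Pis}. For finite index sets, an error bound in terms of the logarithm of the cardinality is due to Chatterjee \cite{Cha}. The cancellation of determinant terms in Section \ref{sec:mono} is the one behind the formula for the mean Euler characteristic \cite{AT}. Our treatment of irregular sets is in the spirit of the Steiner formula for general closed sets \cite{HLW}.

The presentation has two parts: 1) the generic principle and its max and minmax cases, with examples that show its limits; and 2) a lifting procedure, which covers exponential moments and shows that only high local maxima need to be counted.

\section{A local comparison form}\label{sec:gen}

Let $\calM$ be a smooth $d$-dimensional manifold without boundary. Let $f:\calM\to\mR\cup\{-\infty\}$ be upper semicontinuous, with $T=\{f>-\infty\}$ nonempty and relatively compact. For $i=0,1$ let $V_i(z)=\langle\phi_i(z),\omega_i\rangle$. Here $\phi_i$ is a smooth map into a finite dimensional Euclidean space, and $\omega_0,\omega_1$ are independent standard normal vectors. Let $K_i$ be the covariance of $V_i$, and put $\Delta=K_1-K_0$. We assume:
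\begin{itemize}
\item[(A1)] $\Delta\ge0$, and in local coordinates $\Delta(z,z')=O(|z-z'|^4)$, locally uniformly;
\item[(A2)] $\nabla V_0(z)$ is a nondegenerate Gaussian vector for every $z$.
\end{itemize}
Set $\sigma^2=\sup_{z\in T}K_0(z,z)$ and $\omega=(\omega_0,\omega_1)$, and consider the interpolation
\[
V_t=\sqrt t\,V_1+\sqrt{1-t}\,V_0=\langle\phi^t,\omega\rangle,\qquad H_t=f+V_t,\qquad F_t=\max H_t,\qquad\psi(t)=\mE F_t.
\]
The variance of $V_t(z)$ does not depend on $t$, and the covariance $K_0+t\Delta$ increases with $t$. Slepian's inequality therefore states that $\mP(F_t>\ell)$ is non-increasing in $t$ for every $\ell$. Our aim is to bound the rate at which $\psi$ decreases.

Since $f$ need not be smooth, we fix some terminology. A point $z\in T$ is \emph{stationary} for a function $H$ if, in local coordinates, $H(z+v)\le H(z)+C|v|^2$ for some $C$ and all small $v$. It is a \emph{stable maximum} if one can take $C<0$. The \emph{index} of a stationary point is the least rank of a positive semidefinite quadratic form $q$ such that $v\mapsto H(z+v)-q(v)$ has a stable maximum at $0$. These notions do not depend on the coordinates. For smooth $H$, stationary points are critical points, and the index is the number of nonnegative eigenvalues of the Hessian.

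Let $\calS_k(H)$ be the set of stationary points of index $k$. For Borel $\chi\ge0$ put
\[
N_k^\chi(t)=\mE\sum_{z\in\calS_k(H_t)}\chi(H_t(z)).
\]
We omit $\chi$ when $\chi=1$. In particular, $N_0(1)$ is at most the expected number of local maxima of $H_1$.

We will use Alexandrov's theorem in the following form \cite[Theorem 14.25]{Vil}. If $\Gamma$ is a finite convex function on a Euclidean space, then for almost every $s$ there are a vector $z$ and a matrix $S\succeq0$ with
\begin{equation}\label{eq:alex}
\Gamma(s+e)=\Gamma(s)+z^Te+\tfrac12e^TSe+o(|e|^2),
\end{equation}
and every subgradient at $s+e$ equals $z+Se+o(|e|)$.

\subsection{Computing $\frac{d\psi(t)}{dt}$}

A dot denotes differentiation in $t$. The function $t\mapsto F_t$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$, with $|\dot F_t|\le\sup_T|\dot V_t|$. This bound is integrable in $(t,\omega)$. If $z$ maximizes $H_t$, then $t'\mapsto H_{t'}(z)$ touches $F_{t'}$ from below at $t'=t$. Hence
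\begin{equation}\label{eq:der}
\psi(1)-\psi(0)=\int_0^1\mE\dot F_t\,dt,\qquad\dot F_t=\dot V_t(z)\ \text{ for every maximizer $z$, whenever $\dot F_t$ exists.}
\end{equation}
We estimate $\dot V_t$ at a maximizer in four steps.

\subsubsection{Finding the covariances at a point}\label{sec:cov}

Work in a chart. Since $|\Delta(z+a,z+b)|\le C|a-b|^4$, all Taylor terms of order at most three in $(a,b)$ vanish. The term of order four obeys the same bound, so it is a quartic form in $a-b$ alone. This form is nonnegative because $\Delta$ is. Three facts follow.
\begin{itemize}
\item[(i)] The joint covariance of $(V_t(z),\nabla V_t(z),\nabla^2V_t(z))$ depends on $t$ only through the covariance of the Hessian with itself.
\item[(ii)] That block changes by $t\tau$, where $\tau$ is a fully symmetric $4$-tensor with $\tau(v,v,v,v)\ge0$ for all $v$.
\item[(iii)] For $0<t<1$, the variable $\dot V_t(z)$ is independent of $(V_t(z),\nabla V_t(z),\nabla^2V_t(z))$. For $z\in T$ its standard deviation is at most
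\[
\sigma_t=\frac{\sigma}{2\sqrt{t(1-t)}},\qquad\text{and}\qquad\int_0^1\sigma_t\,dt=\frac{\pi\sigma}2.
\]
\end{itemize}
For (iii), differentiate the identity $\mE\dot V_t(z)V_t(z')=\frac12\Delta(z,z')$ up to twice in $z'$ at $z'=z$.

By (i) and (A2), each $\phi^t$ is an immersion. This has the following consequence.

\begin{lemma}\label{lem:stable}
For each $t\in[0,1]$, almost surely every maximizer of $H_t$ is a stable maximum.
\end{lemma}
\begin{proof}
The function $\omega\mapsto F_t(\omega)$ is convex, and $\phi^t(z)$ is a subgradient whenever $z$ is a maximizer. By (\ref{eq:alex}), for almost every $\omega$ there is $C>0$ such that, for all small $e$ and all $z'$,
\[
H_t(z')+\langle\phi^t(z'),e\rangle\le F_t(\omega+e)\le H_t(z)+\langle\phi^t(z),e\rangle+C|e|^2.
\]
For $z'$ near $z$, take $e=(\phi^t(z')-\phi^t(z))/(2C)$. This gives $H_t(z')\le H_t(z)-|\phi^t(z')-\phi^t(z)|^2/(4C)$.
\end{proof}

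\subsubsection{Finding $\mE\sum_{z\in\calS_k(H_t)}\Psi(z,\omega)$}

We need a Kac--Rice formula that holds for every admissible $f$. For a symmetric matrix $M$, let $J_k(M)=|\det M|$ if $M$ has exactly $k$ negative eigenvalues, and $J_k(M)=0$ otherwise. In a chart, let $\varphi_z$ be the density of $\nabla V_t(z)$. It does not depend on $t$.

\begin{lemma}\label{lem:KR}
There are countably many Borel sets $E_j\subset\mR^d$, each equipped with a chart, a constant $\lambda$, and Borel maps $s\mapsto z(s)\in T$, $p(s)\in\mR^d$, $S(s)\succeq0$, none depending on $t$, with the following property. For all $t,k$ and all Borel $\Psi\ge0$,
\begin{equation}\label{eq:KR}
\mE\sum_{z\in\calS_k(H_t)}\Psi(z,\omega)=\sum_j\int_{E_j}\varphi_{z}(-p)\,\mE\big[J_k(M_t)\Psi(z,\omega)\,\big|\,\nabla V_t(z)=-p\big]\,ds,
\end{equation}
where $(z,p,S)$ are evaluated at $s$ and $M_t=I-S^{1/2}(\lambda I+\nabla^2V_t(z))S^{1/2}$.
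\end{lemma}

\begin{proof}
After a countable Borel partition of $\calM$, we may work in one chart.

\emph{Parametrization.} Let $\mathcal N$ be the set of pairs $(z,p)$ with $z\in T$ and $f(z+v)\le f(z)+p^Tv+O(|v|^2)$. A point $z$ is stationary for $H_t$ exactly when $(z,-\nabla V_t(z))\in\mathcal N$. For a closed rational ball $B$ in the chart that meets $T$, and an integer $\lambda\ge1$, put
\[
\gamma_s(z)=f(z)+s^Tz-\tfrac\lambda2|z|^2,\qquad\Gamma(s)=\max_B\gamma_s.
\]
The function $\Gamma$ is finite and convex. Let $E$ be the set of $s$ for which some interior point $z(s)$ of $B$ satisfies
\begin{equation}\label{eq:growth}
\gamma_s(z')\le\Gamma(s)-\tfrac12|z'-z(s)|^2\qquad\text{for all }z'\in B.
\end{equation}
Then $z(s)$ is the unique maximizer of $\gamma_s$. Adding the inequalities (\ref{eq:growth}) for two values of $s$ shows that $z(\cdot)$ is $1$-Lipschitz. The set $E$ is relatively open in a closed set.

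With $p(s)=\lambda z(s)-s$, the map $s\mapsto(z(s),p(s))$ is a Lipschitz embedding of $E$ into $\mathcal N$. Every point of $\mathcal N$ lies in such an image, for a small enough $B$ and a large enough $\lambda$. Deleting overlaps gives Borel sets $E_j$ whose images partition $\mathcal N$. At almost every $s\in E$, expansion (\ref{eq:alex}) holds with $z=z(s)$, and $S=S(s)$ is the derivative of $z(\cdot)$.

\emph{Index.} Fix such an $s$, and a smooth function $V$ with $\nabla V(z)=-p$. Put $A=\lambda I+\nabla^2V(z)$, $M=I-S^{1/2}AS^{1/2}$ and $D(v)=\Gamma(s)-\gamma_s(z+v)$. Then
\[
(f+V)(z+v)-(f+V)(z)=-D(v)+\tfrac12v^TAv+o(|v|^2).
\]
From $\gamma_{s+e}(z+v)\le\Gamma(s+e)$ and (\ref{eq:alex}) we get
\begin{equation}\label{eq:D}
D(v)\ge e^Tv-\tfrac12e^TSe+o(|e|^2).
\end{equation}
Equality holds when $z+v$ maximizes $\gamma_{s+e}$, and in that case $v=Se+o(|e|)$.

Suppose that $M\succ0$. Then $A\prec(S+\delta I)^{-1}$ for some $\delta>0$. Taking $e=(S+\delta I)^{-1}v$ in (\ref{eq:D}) shows that $z$ is a stable maximum of $f+V$. Conversely, suppose that $z$ is a stable maximum. The equality case of (\ref{eq:D}) gives $e^T(S-SAS)e\ge\epsilon|Se|^2$ for some $\epsilon>0$ and all $e$. Since $M$ preserves the range of $S$ and is the identity on its kernel, $M\succ0$.

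Subtracting $\frac12v^TQv$ from $V$ adds $S^{1/2}QS^{1/2}$ to $M$. The eigenvectors of $M$ with nonpositive eigenvalue lie in the range of $S$. Hence the index of $z$ is the number of nonpositive eigenvalues of $M$.

\emph{Change of variables.} Fix $t$. After splitting $E_j$ further, we may write $\omega=(\omega',\omega'')$ with $\omega'\in\mR^d$, so that
\[
\nabla V_t(z)=P(z)\omega'+P'(z)\omega''
\]
with $P(z)$ invertible for the points $z$ under consideration. For fixed $\omega''$, the equation $p(s)+\nabla V_t(z(s))=0$ defines a locally Lipschitz map $s\mapsto\omega'$. Its Jacobian is
\[
\frac{|\det((\lambda I+\nabla^2V_t(z))S-I)|}{|\det P(z)|}=\frac{|\det M_t|}{|\det P(z)|}.
\]
The exceptional null set of $s$ has a null image. The area formula says that integrating a sum over preimages is the same as integrating over $s$ against the Jacobian. Apply it with the Gaussian density of $\omega'$, and then integrate over $\omega''$. The result is (\ref{eq:KR}).
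\end{proof}

\subsubsection{Finding $\mE\sum_{z\in\calS_k(H_t)}\chi(H_t(z))e^{\theta\dot V_t(z)}$}

The factor $J_k(M_t)\chi(H_t(z))$ and the conditioning in (\ref{eq:KR}) involve only the value, gradient and Hessian of $V_t$ at $z$. By (iii), the variable $\dot V_t(z)$ can be integrated out separately. Thus, for $0<t<1$ and $\theta\in\mR$,
\begin{equation}\label{eq:mgf}
\mE\sum_{z\in\calS_k(H_t)}\chi(H_t(z))\,e^{\theta\dot V_t(z)}\le N_k^\chi(t)\,e^{\theta^2\sigma_t^2/2}.
\end{equation}

\subsubsection{Finding the dependence of $N_k^\chi(t)$ on $t$}\label{sec:mono}

The next lemma replaces the counts of the interpolating problems by the count of the original one.

\begin{lemma}\label{lem:mono}
For every $k$ and $\chi$, the function $N_k^\chi(t)$ is non-decreasing on $[0,1]$.
\end{lemma}
\begin{proof}
Fix $s$ in (\ref{eq:KR}) and condition also on $V_t(z)$. By (i), the law of the conditioning variables does not depend on $t$. Conditionally, $M_t$ is Gaussian, with a mean independent of $t$ and covariance $C+t\tau'$. Here $\tau'$ is $\tau$ with $S^{1/2}$ applied to each argument, so it again has the properties in (ii). It suffices to show that $\mE J_k(M_t)$ is non-decreasing for such a family.

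Let $\eta$ be a smooth, even, convex function that vanishes on $[-1,1]$ and has slope $1$ for large positive arguments. Put $\eta_\epsilon(y)=\epsilon\eta(y/\epsilon)$. Let $I_k(M)$ be the indicator that $M$ has $k$ negative eigenvalues. The function $J^\epsilon(M)=\eta_\epsilon(\det M)I_k(M)$ is smooth, since $I_k$ is locally constant where $\det M\ne0$. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\frac d{dt}\mE J^\epsilon(M_t)=\frac12\mE\,I_k\sum_{i_1,\dots,i_4}\tau'_{i_1i_2i_3i_4}\Big(\eta_\epsilon'(\det M_t)\,\partial_{i_1i_2}\partial_{i_3i_4}\det M_t+\eta_\epsilon''(\det M_t)\,B_{i_1i_2}B_{i_3i_4}\Big),
\end{equation}
where $B$ is the adjugate of $M_t$. The second derivative of the determinant changes sign when $i_2$ and $i_4$ are exchanged, while $\tau'$ does not. So the first term sums to zero.

For the second term, let $\mu_a$ and $e_a$ be the eigenvalues and orthonormal eigenvectors of $M_t$. Then $B=\sum_ab_ae_ae_a^T$ with $b_a=\prod_{c\ne a}\mu_c$. For $a\ne a'$ we have $b_ab_{a'}=\det M_t\prod_{c\ne a,a'}\mu_c$. The terms with $a=a'$ below are nonnegative by (ii), so
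\[
\sum\tau'_{i_1i_2i_3i_4}B_{i_1i_2}B_{i_3i_4}=\sum_{a,a'}b_ab_{a'}\,\tau'(e_a,e_a,e_{a'},e_{a'})\ge-C'|\det M_t|\,(1+\|M_t\|)^d.
\]
The function $|y|\eta_\epsilon''(y)$ is bounded uniformly in $\epsilon$ and tends to zero pointwise as $\epsilon\to0$. Also, $0\le J^\epsilon\le J_k$ and $J^\epsilon\to J_k$. Integrating (\ref{eq:ibp}) over an interval of $t$ and using dominated convergence proves the claim.
\end{proof}

\subsubsection{Connecting all pieces together}

Write $N=N_0(1)$. Combine Jensen's inequality, (\ref{eq:der}), Lemma \ref{lem:stable}, (\ref{eq:mgf}) and Lemma \ref{lem:mono}. For almost every $t$ and every $\theta>0$,
\begin{equation}\label{eq:jensen}
-\mE\dot F_t\le\frac1\theta\log\mE e^{-\theta\dot F_t}\le\frac1\theta\log\mE\sum_{z\in\calS_0(H_t)}e^{-\theta\dot V_t(z)}\le\frac{\log N}\theta+\frac{\theta\sigma_t^2}2.
\end{equation}
Optimizing in $\theta$ yields $-\psi'(t)\le\sigma_t\sqrt{2\log N}$. We have arrived at the main result.

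\begin{theorem}\label{thm:main}
Assume the setup of Section \ref{sec:gen}, including (A1) and (A2). Let $N$ be the expected number of stable maxima of $H_1$. Then
\[
0\le\mE\max H_0-\mE\max H_1\le\pi\sigma\sqrt{\tfrac12\log N}.
\]
\end{theorem}
\begin{proof}
The lower bound is Slepian's inequality. For the upper bound, integrate the estimate on $\psi'$ and use $\int_0^1\sigma_t\,dt=\pi\sigma/2$.
\end{proof}

As in the convex theory, control of the value carries over to its law and to the optimizers.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, put $\varepsilon=\pi\sigma\sqrt{\frac12\log N}$.

1) The maxima can be coupled so that $F_1\le F_0$ and $\mE(F_0-F_1)\le\varepsilon$. They have the same law if $N=1$.

2) Suppose that $T'\subset T$ satisfies $\mE\sup_{T'}H_0\le\mE F_0-\varepsilon-\delta$ with $\delta>0$. Then $H_1$ has a maximizer in $T'$ with probability at most $e^{-\delta^2/(8\sigma^2)}$.
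\end{corollary}
\begin{proof}
For 1), use the quantile coupling of two stochastically ordered variables. For 2), Slepian's inequality on $T'$ and Theorem \ref{thm:main} show that $F_1-\sup_{T'}H_1$ has mean at least $\delta$. It is a $2\sigma$-Lipschitz function of $\omega_1$, so Gaussian concentration applies.
\end{proof}

\subsection{The bilinear process}

In \cite{Sto16}, the sign of a parameter $s$ selects the max or the minmax problem in the zero temperature limit. We treat the two cases in turn. Throughout, $m,n\ge2$.

\subsubsection{$s>0$ -- a converse to Slepian's max comparison}

For nonzero $x,y$, put $r=\|x\|\|y\|$, $\hat x=x/\|x\|$ and $\hat y=y/\|y\|$. On $\calM=(0,\infty)\times S^{n-1}\times S^{m-1}$ consider
\begin{equation}\label{eq:bil}
V_1=r(\hat y^TG\hat x+u),\qquad V_0=r(g^T\hat y+h^T\hat x).
\end{equation}
Both have variance $2r^2$, and
\[
\Delta=rr'(1-\hat x^T\hat x')(1-\hat y^T\hat y')=\tfrac14rr'\|\hat x-\hat x'\|^2\|\hat y-\hat y'\|^2.
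\]
So (A1) holds. The gradient of $V_0$ consists of $g^T\hat y+h^T\hat x$ and of $r$ times the tangential parts of $g$ and $h$. These are independent, so (A2) holds.

\begin{theorem}\label{thm:max}
Let $\calZ\subset(\mR^n\setminus\{0\})\times(\mR^m\setminus\{0\})$ be nonempty and compact, let $f:\calZ\to\mR$ be continuous, and let $R=\max_\calZ\|x\|\|y\|$. Let $N$ be the expected number of local maxima of $y^TGx+\|x\|\|y\|u+f(x,y)$ on $\calZ$. Then
\[
0\le\mE\max_\calZ\big(\|x\|g^Ty+\|y\|h^Tx+f\big)-\mE\max_\calZ\big(y^TGx+\|x\|\|y\|u+f\big)\le\pi R\sqrt{\log N}.
\]
\end{theorem}
\begin{proof}
Transfer $f$ to $\calM$ by maximizing over each fiber of the map $(x,y)\mapsto(r,\hat x,\hat y)$, with value $-\infty$ on empty fibers. The result is upper semicontinuous. Each local maximum on $\calM$ comes from a local maximum on $\calZ$. Apply Theorem \ref{thm:main} with $\sigma=\sqrt2R$.
\end{proof}

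If $\|x\|\|y\|$ is constant on $\calZ$, the term with $u$ changes neither the local maxima nor the expected maximum. This proves (\ref{eq:main}).

The same argument covers spin glasses. Let $\xi$ be a polynomial in $p$ variables with nonnegative coefficients, with $\xi(0)=0$ and $\xi_i=\partial_i\xi(1,\dots,1)>0$ for all $i$. Let $W$ be the centered Gaussian process on $S^{n_1-1}\times\dots\times S^{n_p-1}$ with covariance $\xi(x_1^Tx_1',\dots,x_p^Tx_p')$. Here $n_i\ge2$ and $n=\sum_in_i$. For a nonempty compact subset $T$ and a continuous $f:T\to\mR$, define the ground state energy and its replica symmetric value by
\[
e=\frac1n\mE\max_T\big(\sqrt n\,W+f\big),\qquad e_{RS}=\frac1n\mE\max_T\Big(\sum_i\sqrt{n\xi_i}\,h_i^Tx_i+f\Big),
\]
where the $h_i$ are independent standard normal vectors.

\begin{corollary}\label{cor:spin}
If $N$ is the expected number of local maxima of $\sqrt n\,W+f$ on $T$, then $e\le e_{RS}$ and
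\[
\frac{\log N}n\ge\frac{2\,(e_{RS}-e)^2}{\pi^2\sum_i\xi_i}.
\]
In particular, for fixed $\xi$ and any sequence of sets and drifts, $N=e^{o(n)}$ implies $e_{RS}-e\to0$.
\end{corollary}
\begin{proof}
Put $\kappa=\sum_i\xi_i-\xi(1,\dots,1)\ge0$. Take $V_1=\sqrt n(W+\sqrt\kappa\,u)$, and let $V_0$ be the linear process in the definition of $e_{RS}$. With $R_i=x_i^Tx_i'$,
\[
\Delta/n=\xi(R_1,\dots,R_p)-\xi(1,\dots,1)+\sum_i\xi_i(1-R_i).
\]
This is nonnegative, because $1-\prod_ja_j\le\sum_j(1-a_j)$ for $a_j\in[-1,1]$. By Taylor's formula it is $O(\sum_i(1-R_i)^2)$. So (A1) holds, and (A2) is immediate. Apply Theorem \ref{thm:main} with $\sigma^2=n\sum_i\xi_i$.
\end{proof}

\noindent\textbf{\underline{\emph{Examples}}}

\smallskip
\emph{1) The order $\sqrt{\log N}$ is attained.} Let $m=n$, and let $\calX=\calY$ be the standard basis $\{e_1,\dots,e_n\}$. All points are isolated, so $N=n^2$. We have $\mE\max G_{ij}\sim2\sqrt{\log n}$ and $w(\calX)+w(\calY)\sim2\sqrt{2\log n}$. The gap in (\ref{eq:main}) is therefore $(2-\sqrt2+o(1))\sqrt{\log N}$.

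\smallskip
\emph{2) In Theorem \ref{thm:max}, the term $u$ and the expectation in $N$ are both needed.} Let $m=n$, $\ell=\frac52\sqrt{\log n}$, $f(x,y)=-\ell\|x\|$, and
\[
\calZ=\big(\tfrac1nS^{n-1}\times S^{n-1}\big)\cup\big\{(re_i,e_j):\tfrac1n\le r\le1,\ 1\le i,j\le n\big\}.
\]
Almost surely, the first piece carries at most two local maxima, the top singular pairs of $G$. Any other local maximum is an endpoint $(e_i,e_j)$ with $G_{ij}+u>\ell$. Hence there are at most two local maxima with probability tending to one. If $u$ is deleted, their expected number is at most $2+n^2e^{-\ell^2/2}=2+o(1)$. Yet the expected bilinear maximum is at most $o(1)$, while the expected linear maximum is at least $(2\sqrt2-\frac52-o(1))\sqrt{\log n}$.

\smallskip
\emph{3) A small gap does not imply few local maxima.} If $\calY$ is a single point, the gap in (\ref{eq:main}) vanishes for every $\calX$, including arbitrarily large finite sets.

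\subsubsection{$s<0$ -- a converse to Gordon's minmax comparison}

Now let the inner maximum run over $S^{m-1}$. Let $\calX\subset S^{n-1}$ be nonempty and compact, let $f:\calX\to\mR$ be continuous, and let $b\in\mR^m$. Put
\[
\zeta_t(x)=\sqrt t\,Gx+\sqrt{1-t}\,g-b,\qquad\rho_t(x)=\sqrt t\,u+\sqrt{1-t}\,h^Tx,
\]
\[
L_t(x,y)=y^T\zeta_t(x)+\rho_t(x)+f(x),\qquad\Lambda_t(x)=\max_{y\in S^{m-1}}L_t(x,y),\qquad\tilde F_t=\min_{\calX}\Lambda_t.
\]
The Gaussian part of $L_t$ is the interpolation $V_t$ of (\ref{eq:bil}) with $r=1$. Gordon's inequality \cite{Gor} gives $\mE\tilde F_1\ge\mE\tilde F_0$. Extend $-L_t$ by $-\infty$ to $S^{n-1}\times S^{m-1}$. Lemmas \ref{lem:KR} and \ref{lem:mono} and inequality (\ref{eq:mgf}) apply to it with $\sigma=\sqrt2$. In this subsection, $N_k(t)$ refers to $-L_t$.

Let $(x,y)$ be stationary for $-L_t$, with $\zeta_t(x)\ne0$. Then $y=\pm\zeta_t(x)/\|\zeta_t(x)\|$. Near $(x,y)$ there are smooth coordinates $(x',\nu)$, with $\nu\in\mR^{m-1}$, in which
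\begin{equation}\label{eq:morse}
-L_t=-\big(\pm\|\zeta_t(x')\|+\rho_t(x')+f(x')\big)\pm|\nu|^2.
\end{equation}
With the lower sign, the index is at most $n-1$, since it suffices to subtract a large multiple of $|x'-x|^2$.

With the upper sign, the index equals $m-1$ exactly when $x$ is a stable maximum of $-\Lambda_t$. Indeed, any admissible form $q$ is positive definite in the $\nu$ directions, so it has rank at least $m-1$. If $x$ is a stable maximum, $q=2|\nu|^2$ is admissible. Conversely, if an admissible $q$ has rank $m-1$, its kernel is a graph over $x'$. Restricting (\ref{eq:morse}) to this graph shows that $x$ is a stable maximum.

For $t<1$, the value $-\tilde F_t$ is convex in $h$. The proof of Lemma \ref{lem:stable}, applied in the variable $h$, shows that almost surely every minimizer $x$ of $\Lambda_t$ is a stable maximum of $-\Lambda_t$. If also $\zeta_t(x)\ne0$, then with $y=\zeta_t(x)/\|\zeta_t(x)\|$ we have, as in (\ref{eq:der}),
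\begin{equation}\label{eq:saddle}
(x,y)\in\calS_{m-1}(-L_t),\qquad\frac{d\tilde F_t}{dt}=\dot V_t(x,y)\ \text{ whenever the derivative exists.}
\end{equation}
These observations give the minmax result.

\begin{theorem}\label{thm:minmax}
1) Let $m>n$, and let $N$ be the expected number of local minima of $\|Gx-b\|+f(x)$ on $\calX$. Then
\[
0\le\mE\min_\calX\big(\|Gx-b\|+f(x)\big)-\mE\|g-b\|-\mE\min_\calX\big(h^Tx+f(x)\big)\le\pi\sqrt{\log N}.
\]
2) Let $m\le n$. Let $N^*$ be the expected number of points of $\calX\setminus\ker G$ that are stationary on $\calX$ for $\|Gx\|$, plus the same expected number for $-\|Gx\|$. Then
\[
0\le\mE\min_\calX\|Gx\|-\big(\mE\|g\|-w(\calX)\big)_+\le\pi\sqrt{\log(1+N^*)}+\sqrt{2\log n}+8.
\]
\end{theorem}
\begin{proof}
The lower bounds follow from Gordon's inequality.

1) Since $m>n$, for each $t\in(0,1]$ the map $\zeta_t$ almost surely has no zero on the sphere. The lower sign in (\ref{eq:morse}) cannot give index $m-1$, so $N_{m-1}(1)\le N$. By (\ref{eq:saddle}), the argument (\ref{eq:jensen}) applies with $\calS_{m-1}$ in place of $\calS_0$ and with the opposite sign of $\theta$. It gives $\mE\,d\tilde F_t/dt\le\sigma_t\sqrt{2\log N}$. Integrate over $t$.

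2) Take $b=0$ and $f=0$. At $t=1$, the variable $y^TGx$ is independent of the gradient at $(x,y)$. By Lemma \ref{lem:KR}, almost surely no stationary point has $Gx=0$. Setting $\nu=0$ in (\ref{eq:morse}) then gives $N_{m-1}(1)\le N^*$.

Put $\ell=\sqrt{2\log n}$. Let $A_t$ be the event that $\tilde F_t>\ell$ and $\zeta_t$ has a zero in $\calX$. On $A_t$, the process $\rho_t$ exceeds $\ell$ at every such zero. It is independent of $\zeta_t$ and standard normal at each point, so $\mP(A_t)\le e^{-\ell^2/2}=1/n$. We also have
\[
\Big|\frac{d\tilde F_t}{dt}\Big|\le\frac{\|G\|+|u|}{2\sqrt t}+\frac{\|g\|+\|h\|}{2\sqrt{1-t}}.
\]
Since $(\mE\|G\|^2)^{1/2}\le2\sqrt n+1$, the $L^2$ norm of the right side integrates to at most $4\sqrt n+2\le6\sqrt n$. By the Cauchy--Schwarz inequality, the events $A_t$ contribute at most $6$ to the increment of $\mE\max(\tilde F_t,\ell)$ over $[0,1]$.

Let $\Xi_t$ equal $d\tilde F_t/dt$ on $\{\tilde F_t>\ell\}\setminus A_t$, and zero elsewhere. By (\ref{eq:saddle}), (\ref{eq:mgf}) and Lemma \ref{lem:mono},
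\[
\mE e^{\theta\Xi_t}\le(1+N^*)e^{\theta^2\sigma_t^2/2}.
\]
Hence $\mE\Xi_t\le\sigma_t\sqrt{2\log(1+N^*)}$, and
\[
\mE\tilde F_1\le\mE\max(\tilde F_0,\ell)+\pi\sqrt{\log(1+N^*)}+6.
\]
Finally, $\tilde F_0$ has mean $\mE\|g\|-w(\calX)$ and variance at most $2$. So $\mE\max(\tilde F_0,\ell)\le(\mE\tilde F_0)_++\ell+\sqrt2$.
\end{proof}

\section{A lifting procedure}

We return to the general setup of Section \ref{sec:gen}. The lifted comparison of \cite{Sto16} concerns
\[
\psi_c(t)=\frac1c\log\mE e^{cF_t},\qquad c>0,
\]
which is non-increasing in $t$ by Slepian's inequality. The weight $\chi$ in (\ref{eq:mgf}) lets us reverse this comparison too. The relevant count is
\[
\Sigma_c=\log\mE\sum_{z\in\calS_0(H_1)}e^{cH_1(z)}-\log\mE e^{cF_1}\ \ge\ 0.
\]
Here $e^{\Sigma_c}$ is a mean number of stable maxima under the law tilted by $e^{cF_1}$. Each one is discounted by the factor $e^{-c(F_1-H_1(z))}$.

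\subsection{Computing $\frac{d\psi_c(t)}{dt}$}

For almost every $t$ we have $\psi_c'(t)=\mE[e^{cF_t}\dot F_t]/\mE e^{cF_t}$. Apply Jensen's inequality under the tilted law. Then use (\ref{eq:mgf}) and Lemma \ref{lem:mono} with $\chi(y)=e^{cy}$, together with $\mE e^{cF_t}\ge\mE e^{cF_1}$. For $\theta>0$ this gives
\begin{equation}\label{eq:lift}
-\psi_c'(t)\le\frac1\theta\log\frac{\mE e^{cF_t-\theta\dot F_t}}{\mE e^{cF_t}}\le\frac{\Sigma_c}\theta+\frac{\theta\sigma_t^2}2.
\end{equation}

A sharp cutoff works in the same way. Let $N(\ell)$ be the expected number of stable maxima of $H_1$ with value above $\ell$. The derivative of $\mE\max(F_t,\ell)$ is $\mE[\dot F_t1_{\{F_t>\ell\}}]$. Taking $\chi=1_{(\ell,\infty)}$ gives
\begin{equation}\label{eq:cut}
\mE\exp\big(-\theta\dot F_t1_{\{F_t>\ell\}}\big)\le(1+N(\ell))\,e^{\theta^2\sigma_t^2/2}.
\end{equation}
The two estimates lead to our last theorem.

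\begin{theorem}\label{thm:lift}
Assume the setup of Theorem \ref{thm:main}.

1) For every $c>0$,
\[
0\le\psi_c(0)-\psi_c(1)\le\min\Big\{\pi\sigma\sqrt{\Sigma_c/2},\ \Sigma_c/c\Big\}.
\]
2) For every $\ell\in\mR$,
\[
\mE F_0\le\max(\ell,\mE F_1)+\sigma+\pi\sigma\sqrt{\tfrac12\log(1+N(\ell))}.
\]
\end{theorem}
\begin{proof}
For the first bound in 1), optimize (\ref{eq:lift}) in $\theta$ and integrate. For the second, Lemmas \ref{lem:stable} and \ref{lem:mono} give $\mE e^{cF_0}\le N_0^\chi(0)\le N_0^\chi(1)$ with $\chi(y)=e^{cy}$.

For 2), Jensen's inequality and (\ref{eq:cut}) give
\[
\mE\max(F_0,\ell)-\mE\max(F_1,\ell)\le\pi\sigma\sqrt{\tfrac12\log(1+N(\ell))}.
\]
Since $F_1$ has variance at most $\sigma^2$, we have $\mE\max(F_1,\ell)\le\max(\ell,\mE F_1)+\sigma$.
\end{proof}

\subsection{$s=1$ -- a lifted converse to Slepian's max comparison}

Take $\calX\subset S^{n-1}$ and $\calY\subset S^{m-1}$ compact, $f=0$, and $\ell=\mE\max y^TGx$. A local maximum of $y^TGx$ at depth $a\ge0$ below $\ell$ is counted in $N(\ell)$ only when $u>a$. This has probability at most $e^{-a^2/2}$. Part 2) of Theorem \ref{thm:lift} therefore gives
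\[
w(\calX)+w(\calY)-\ell\ \le\ \sqrt2+\pi\sqrt{\log\Big(1+\mE\sum_{(x,y)}e^{-(\ell-y^TGx)_+^2/2}\Big)},
\]
where the sum runs over the local maxima. Thus the comparison remains tight in the presence of exponentially many low local maxima, provided this weighted count is subexponential.

\section{Conclusion}

We have shown that the fully bilinear max comparison loses at most a constant times the square root of the logarithm of the mean number of local maxima, on arbitrary compact sets of nonzero vectors. The constant is $\pi$ for unit vectors. For mixed spin glasses on arbitrary compact subsets of products of spheres, annealed topological trivialization therefore implies the replica symmetric ground state energy. Conversely, an extensive gap gives an explicit positive lower bound on the annealed complexity.

The minmax results are less general. They require the inner maximum to run over a full sphere, and for $m\le n$ they count stationary points rather than only local minima. We do not know whether local minima suffice in that case, or whether a similar bound holds when the inner set is the intersection of the sphere with a convex cone.

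\end{document}
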